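# The Optimality Gap of List Scheduling Without Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many neural schedulers predict priorities and rely on a generation map to turn them into a schedule. Zhou et al. showed that list scheduling can miss the optimum of a DAG under every choice of priorities, and removed this gap with a skip action. We ask how much of the gap remains when the DAG has no edges and every task is small and short. For $r\ge2$ resources and $m$ equal pools with compatibility restrictions, the worst-case ratio of the best reachable makespan to the optimum is exactly $r(1+\frac12+\dots+\frac1m)$ without skips. It is exactly $r$ with a constant skip score, against $1$ with a decreasing one. We also give the exact ratio for unequal pool sizes, and show that all three ratios are $1$ for a single resource. The ratios are computational thresholds as well: beating them is NP-hard even when nearly optimal priorities are promised to exist, whereas nearly optimal scores for the decreasing rule can be computed in polynomial time. For independent tasks of arbitrary size on one pool, the best list can lose a factor arbitrarily close to $r+3/5$, within $2/5$ of the Garey–Graham bound for the worst list.

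## I. Introduction

List scheduling starts a task whenever one fits, and uses priorities only to decide which. It is a common final stage of learned schedulers [1], [2]. Its classical analysis concerns the *worst* priority list. A learned scheduler is limited by the *best* list, because no training can produce a schedule that the generation map cannot reach.

Zhou, Zou, Zhou, Sun and Wen [1] call this limit the generation-induced optimality gap. They attribute it to the combination of cumulative resources and non-linear dependencies, and their experiments associate it with heavy tasks. They compare three rules: no skip action (NoSkip), a skip with a constant score (ConstSkip), and a skip with a decreasing score (DecrSkip). They prove that the last rule has no gap.

Does the gap need dependencies or heavy tasks at all? Without them, a scheduler may start any feasible set at time zero, and no single task can block much capacity for long. One would expect a good list to be nearly optimal. We prove that this holds for one resource and fails as badly as possible for two or more.

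(1) *Exact gaps for the three rules.* For pools of sizes $\mu_1\ge\dots\ge\mu_m$, put
$$h(\mu)=\sum_{k=1}^m\frac{\mu_k}{\mu_k+\dots+\mu_m}.$$
On light independent tasks, the worst-case ratios under the best scores are:

| | NoSkip | ConstSkip | DecrSkip |
|---|---|---|---|
| $r=1$ | $1$ | $1$ | $1$ |
| $r\ge2$ | $r\,h(\mu)$ | $r$ | $1$ |

Every list achieves $r\,h(\mu)$. Thus, for $r\ge2$, the best list and the worst list have the same guarantee.

(2) *A computational gap.* For $r\ge2$, it is NP-hard to beat the NoSkip or ConstSkip ratio even on instances whose gap is negligible. With DecrSkip, the same instances can be solved almost optimally in polynomial time. A generation map can therefore make an easy problem hard while still reaching nearly optimal schedules.

(3) *Tasks of arbitrary size.* On one pool with $r\ge2$, the worst-case ratio of the best list lies in $[r+3/5,\,r+1]$. With $n$ independent tasks it is $\Theta(\min\{n,r\})$.

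### A. Related Work

Garey and Graham [3] proved the factor $r+1$ for independent tasks on one pool. Their tight examples compare a bad list with a good one, so they give no lower bound for the best list. That list schedules can exclude all optima is well known in project scheduling [4].

The large lower bounds that we know of for all lists use precedence constraints. Gillies and Liu [5] exhibit task systems in that setting on which list scheduling cannot avoid its worst case. Das and Sun [6] show that every greedy algorithm can lose $\Omega(n)$, using dependencies together with long thin tasks and short full-width tasks. Perotin, Sun and Raghavan [7] prove a factor $r$ for deterministic local priority rules on tree-shaped DAGs. Our bounds use no edges and allow priorities computed with full information. We are not aware of an earlier bound for the best list on independent tasks that grows with $r$.

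Several ingredients have precedents. Small jobs keeping large ones out is a familiar effect in non-preemptive queues, where it motivates deliberate stalling [8], [9]. Our task is to force every list into that state, although the list chooses its own starting configuration. Nested compatibility sets are a standard source of logarithmic lower bounds in online assignment [10], and rounding a basic solution of an assignment program is also standard [11].

### B. Organization

Section II describes the model and the schedules reachable under each rule. Section III proves the upper bounds. Section IV proves the matching lower bounds and the hardness result. Section V treats tasks of arbitrary size.

## II. Preliminaries

### A. Scheduling Without Dependencies

We use the model of [1] with no edges, proportional pool capacities, and compatibility coefficients in $\{0,1\}$. A *platform* has $r$ resource types and $m$ pools. After a choice of units, pool $c$ has capacity $\mu_c\mathbf 1$, where $\mu_1\ge\dots\ge\mu_m\ge1$ are integers. Write $M_k=\mu_k+\dots+\mu_m$. In Sections III and IV the platform is fixed, and implicit constants may depend on it. Vector inequalities are coordinatewise, and $\mathbf e_l$ is the $l$-th unit vector.

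An instance has a set $V$ of $n$ tasks. Task $v$ has a duration $t(v)>0$, a demand $\rho(v)\ge0$, and a set of compatible pools, at least one of which can hold it. Numbers are rational and encoded in binary.

A schedule runs $v$ on a compatible pool $c(v)$ during $[s(v),s(v)+t(v))$ and respects all capacities. The task is *waiting* at time $\tau$ if $s(v)>\tau$. Its *volume* is $t(v)\|\rho(v)\|_1$. We write $\mathrm{OPT}$ for the minimum makespan and $t_{\max}$ for the largest duration. A schedule is *non-delay* if no waiting task ever fits into the free capacity of a compatible pool.

### B. Skip Rules and Their Reachable Schedules

We consider the greedy mode of [1, Algorithm 2]. Each task–pool pair has a fixed score, and at each step the available action with the highest score is taken. We assume that there are no ties. A pair is available if the task is unstarted, is compatible with the pool, and fits there now. The skip action is available if some task is running, and it advances time to the next completion.

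Under NoSkip, time advances only when no pair is available. Under ConstSkip, the skip has a fixed score. Under DecrSkip, its score at step $k$ is $u(k)=\log(\alpha e^{-\gamma k/(2n)}+\beta)$, with $\alpha,\beta,\gamma>0$.

For $S\in\{\mathrm{No},\mathrm{Const},\mathrm{Decr}\}$, let $\mathrm{OPT}_S$ be the least makespan over all scores. The generation-induced gap is $\mathrm{OPT}_S-\mathrm{OPT}$.

**Definition 1 (Light instances and gap ratio).** An instance is *$\varepsilon$-light* if $\rho(v)\le\varepsilon\mathbf 1$ and $t(v)\le\varepsilon\,\mathrm{OPT}$ for all $v$. The *gap ratio* of rule $S$ on the platform is
$$R_S=\lim_{\varepsilon\to0}\ \sup_{\varepsilon\text{-light instances}}\frac{\mathrm{OPT}_S}{\mathrm{OPT}}.$$

**Proposition 1 (Reachable schedules).**

1. The outputs of NoSkip are exactly the non-delay schedules.
2. ConstSkip can output every schedule that is non-delay after some unused task–pool pairs are declared incompatible. Conversely, if every task has only one compatible pool, each output consists of a non-delay schedule of a subset $V\setminus Z$, followed by the tasks of $Z$ one at a time.
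3. DecrSkip can output every schedule in which each start time is $0$ or a completion time.

In each case, suitable scores can be computed from the schedule in polynomial time.

*Proof.* (1) NoSkip advances time only when nothing fits, so its outputs are non-delay. To reproduce a non-delay schedule, rank its pairs $(v,c(v))$ by start time, earliest highest, and put all other pairs below them.

(2) For the first claim, use the same ranking on the allowed pairs. Put the skip below them and the forbidden pairs below the skip. When nothing is running, an allowed pair is available, so no forbidden pair is ever chosen.

For the converse, let $Z$ consist of the tasks scored below the skip. Time never advances while a task outside $Z$ fits. A task of $Z$ starts only when nothing is running and all tasks outside $Z$ are finished.

(3) We use the score construction from [1, Theorem 1]. List the dispatches and skips that produce the schedule. Each skip is available, since the next start time is the completion time of a running task. There are at most $2n$ steps.

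Take $\alpha=\beta=\gamma=1$. Give the pair dispatched at step $k$ a score in $(u(k),u(k-1))$, and give unused pairs scores below $u(2n)$. At every step the intended action then has the highest available score. The intervals have length $\Omega(1/n)$, so $O(\log n)$ bits per score suffice. ∎

By part 1, our NoSkip lower bounds also apply to sampled and autoregressive policies that never skip voluntarily.

## III. Guarantees for Light Tasks

### A. Arbitrary Lists

**Proposition 2 (Guarantee for every list).** On an $\varepsilon$-light instance with $\varepsilon\le1/2$, every non-delay schedule has makespan at most $(r\,h(\mu)+O(\varepsilon))\,\mathrm{OPT}$.

*Proof.* Let $V_c$ be the set of tasks on pool $c$ in a fixed optimal schedule. Its volume is at most $r\mu_c\mathrm{OPT}$. Let $\tau_c$ be the last start time of a task of $V_c$ in the non-delay schedule, or $0$ if $V_c$ is empty. For this proof only, relabel the pools so that $0=\tau_0\le\tau_1\le\dots\le\tau_m$, and form the sums $M_k$ in this order.

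Before $\tau_c$, a task compatible with $c$ is waiting, so some resource of $c$ has usage above $(1-\varepsilon)\mu_c$. After $\tau_{k-1}+t_{\max}$, only tasks of $V_k\cup\dots\cup V_m$ run. Therefore
$$(1-\varepsilon)\sum_{c\ge k}\mu_c(\tau_c-\tau_{k-1}-t_{\max})\le rM_k\mathrm{OPT}.$$
Put $W_k=\sum_{c\ge k}\mu_c(\tau_c-\tau_{k-1})$, $W_{m+1}=0$, and $B=(\frac r{1-\varepsilon}+\varepsilon)\mathrm{OPT}$. Then $W_k\le BM_k$ and $W_k-W_{k+1}=M_k(\tau_k-\tau_{k-1})$. Summation by parts gives
$$\tau_m=\frac{W_1}{M_1}+\sum_{k=2}^mW_k\Big(\frac1{M_k}-\frac1{M_{k-1}}\Big)\le B\sum_{k=1}^m\frac{\mu_k}{M_k}.$$

Suppose that adjacent sizes $a,b$ are followed by pools of total size $z$. Swapping them decreases the last sum by
$$\frac{ab(a-b)}{(a+z)(b+z)(a+b+z)}.$$
The sum is therefore largest for non-increasing sizes, where it equals $h(\mu)$. Finally, the makespan is at most $\tau_m+t_{\max}$. ∎

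### B. Lane Schedules

A *lane* is a set of tasks together with a pool compatible with all of them and a reserved vector that dominates each of their demands. Its *length* is the total duration of its tasks.

**Proposition 3 (Partition into lanes).** For small $\varepsilon$, an $\varepsilon$-light instance can be partitioned in polynomial time into lanes of length at most $(1+O(\varepsilon^{1/(r+1)}))\,\mathrm{OPT}$, such that the reservations on each pool fit simultaneously.

*Proof.* *a) Pools.* Minimize $L^*$ over fractional assignments $y$ of tasks to compatible pools, subject to
$$\sum_vy_{vc}\,t(v)\rho(v)\le L^*\mu_c\mathbf 1\qquad\text{for all }c.$$
Then $L^*\le\mathrm{OPT}$. A basic optimal solution has at most $n+mr$ positive variables, so it splits at most $mr$ tasks. Assign each split task to any compatible pool. The same inequalities now hold with $L=L^*+mr\varepsilon t_{\max}$ in place of $L^*$.

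*b) Groups.* Give each task of zero demand its own lane. Let $g=\lfloor\varepsilon^{-1/(r+1)}\rfloor$. For any other task $v$, let $\sigma$ be the least number of the form $\varepsilon2^{-i}$, with integer $i\ge0$, that is at least $\|\rho(v)\|_\infty$. Round every coordinate up to a multiple of $\sigma/g$. The rounded vector satisfies
$$\bar\rho(v)\le\sigma\mathbf 1,\qquad \bar\rho(v)\le\rho(v)+\tfrac2g\|\rho(v)\|_1\mathbf 1.$$
Group the tasks of each pool by $(\sigma,\bar\rho)$. There are at most $(g+1)^r$ groups for each $\sigma$. Hence the rounded vectors, taken once per group, sum to at most $2\varepsilon(g+1)^r\mathbf 1$.

*c) Lanes.* Set
$$H=\frac{(1+2r/g)L}{1-2\varepsilon(g+1)^r}.$$
Give a group of total duration $D$ exactly $\lceil D/H\rceil$ lanes, each reserving its rounded vector. Adding each task to a currently shortest lane keeps all lengths at most $H+t_{\max}$, which is within the claimed bound. In every coordinate, the total reservation on pool $c$ is at most
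$$\mu_c(1+2r/g)L/H+2\varepsilon(g+1)^r\le\mu_c.\qquad∎$$

**Proposition 4 (Efficiently computable scores).** On $\varepsilon$-light instances, scores can be computed in polynomial time with makespan ratio $1+O(\varepsilon^{1/(r+1)})$ under DecrSkip and $r+O(\varepsilon^{1/(r+1)})$ under ConstSkip. If $r=1$, ratio $1+O(\sqrt\varepsilon)$ can be achieved under NoSkip.

*Proof.* Take the lanes of Proposition 3, and let $H'$ be their maximum length. For DecrSkip, run each lane without pauses from time $0$ and apply Proposition 1(3).

For ConstSkip, allow each task only on the pool of its lane, and take any non-delay schedule. The tasks of pool $c$ have volume at most $r\mu_cH'$. While one of them waits, some resource of $c$ has usage above $(1-\varepsilon)\mu_c$. The makespan is thus at most $rH'/(1-\varepsilon)+t_{\max}$, and Proposition 1(2) applies.

For $r=1$, sort each lane by non-increasing demand, and start its first task at time $0$. When the current task of a lane finishes, start the next one, which fits into the capacity just released. After these starts, at time $0$ and at every completion time, start further tasks on compatible pools until nothing fits, and delete them from their lanes. This schedule is non-delay, and every task starts by time $H'$. ∎

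## IV. Instances That Defeat Every List

### A. Overview

The last argument used the total order on one-dimensional demands. With two resources, the demands within a class of almost identical tasks can be made pairwise incomparable. Tiny filler tasks absorb all free capacity, and generic durations ensure that tasks finish one at a time. A finishing task then cannot be replaced by another of its class, so the initial configuration disappears quickly.

When the fillers run out, the class of smallest demand enters first. Demands more than double from one class to the next, so the classes are served one after another. An optimal schedule runs them side by side.

For hardness, we leave one way out. If a resource is filled *exactly*, the fillers of the other resource are kept out. Filling it exactly requires a solution of an Exact Cover instance.

### B. Construction

Let $r\ge2$, and let $0<\eta<1/4$ be rational.

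**Definition 2 (Template).** An *$\eta$-template* consists of positive rational vectors $d_1,\dots,d_J$, positive integers $n_1,\dots,n_J$, and pools $k_1\le\dots\le k_J$, such that:

- (T1) $d_{j+1}>2d_j$ for all $j<J$.
- (T2) For each pool $c$, the vector $\sum_{j:k_j=c}n_jd_j$ is less than $\mu_c\mathbf 1$, and its second coordinate is at least $(1-\eta)\mu_c$.

Its *value* is
$$\Lambda=\sum_{j=1}^J\frac{n_j}{q_j},\qquad\text{where}\quad q_j=\sum_{c\ge k_j}\big\lfloor\mu_c/\|d_j\|_\infty\big\rfloor.$$

Fix a template and an integer $T$ for which $\eta T$ is an integer at least $J+1$. Choose $\xi>0$ such that $1$ and all coordinates of all $d_j$ are integer multiples of $\xi$. Put $d_j^+=d_j+\xi Tn_j\mathbf 1$, and take $\xi$ so small that
$$2\xi\mathbf 1\le d_1,\qquad 2d_j^+\le d_{j+1},\qquad \sum_{j:k_j=c}n_jd_j^+\le\mu_c\mathbf 1,\qquad \xi<\min\Big\{\eta,\frac1{\Lambda T}\Big\}.\tag{1}$$

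An Exact Cover instance is a family $\mathcal A$ of nonempty subsets of $U=\{1,\dots,p\}$. Deciding whether a subfamily partitions $U$ is NP-complete [12]. Let $n$ be the number of tasks listed below, and set
$$\theta=\frac{\xi}{4\mu_1n},\qquad b(A)=\sum_{i\in A}\theta^i,\qquad \zeta=\frac{\theta^p}{2n}.$$

Enlarge the capacity of resource 2 on each pool $c$ to $\mu_c(1+b(U))$. The increase is less than $\xi$. The factor is the same on all pools, so a change of unit restores the given platform.

The instance has the following tasks.

- **Main tasks of class $j$.** For $i=1,\dots,Tn_j$, there is one task of demand $d_j+\xi i\,\mathbf e_1+\xi(Tn_j-i)\,\mathbf e_2$. It is compatible with pools $k_j,\dots,m$.
- **Fillers of pool $c$.** There are $3\eta T\mu_c/\xi$ *1-fillers* of demand $\xi\mathbf e_1+\zeta\mathbf e_2$, and equally many *2-fillers* of demand $\xi\mathbf e_2$.
- **Cover tasks of pool $c$.** For each $A\in\mathcal A$, there are $T+2$ tasks of demand $\mu_cb(A)\,\mathbf e_2$.

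Fillers and cover tasks are compatible only with their own pool, and together they form class $0$. Number all tasks arbitrarily, and give the $\nu$-th task duration $1+2^{-\nu}/T$.

By (1), for every $j\ge1$,
$$\xi\mathbf 1\le d_j/2,\qquad \rho(u)\le d_j/2\quad\text{for each task }u\text{ of class less than }j.\tag{2}$$
At most $q_j$ tasks of class $j$ can run at once. The enlargement of resource 2 does not affect this bound, because their demands are multiples of $\xi$.

We also use a counting fact. Since durations are at least $1$, if at most $q$ tasks of some set run at once, then at most $q$ of them start in any half-open unit interval.

### C. Analysis

**Proposition 5 (One completion at a time).** Consider a non-delay schedule of any subset of the tasks. If $v$ starts on pool $c$ at time $\tau>0$, then exactly one task $u$ finishes at $\tau$, it runs on $c$, and
$$\rho(v)\le F+\rho(u),\tag{3}$$
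where $F$ is the free capacity of $c$ just before $\tau$.

*Proof.* Task $v$ did not fit just before $\tau$, so some task finishes on $c$ at $\tau$. Tracing such completions back to time $0$ expresses the completion time of any task $w$ as the total duration of a set $Q(w)$. This set contains $w$, and all its other members finish earlier than $w$.

Distinct sets have distinct total durations, as their fractional parts show. If $w\ne w'$ finished together, then $Q(w)=Q(w')$, so $w'$ would finish earlier than $w$. This contradiction shows that $u$ is unique, and (3) follows from feasibility. ∎

The next statement allows some tasks to be removed, which is needed for ConstSkip.

**Proposition 6 (Forced order).** Suppose that $\mathcal A$ has no exact cover, and let $Z\subseteq V$ satisfy $|Z|\le\Lambda T$. Every non-delay schedule of $V\setminus Z$ has makespan at least
$$\Lambda T-|Z|\sum_{j=1}^J\frac1{q_j}-J(2J+1).$$

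*Proof.* *a) Up to time $2J$, every pool has less than $\xi$ free in each of resources 1 and 2.* At most $\mu_c/\xi$ fillers of one kind run at once on pool $c$. Hence at most $(2J+1)\mu_c/\xi$ of them start in $[0,2J]$. Since $3\eta T\ge2J+2$ and $\mu_c/\xi>|Z|$, fillers of both kinds are waiting throughout this interval. The waiting 2-filler proves the claim for resource 2.

For resource 1, it suffices to show that resource 2 never blocks a 1-filler. If the running 1-fillers are disregarded, the free amount of resource 2 is
$$\Phi=z\xi+\mu_c\sum_{i=1}^pz_i\theta^i\ge0.$$
Here $z$ is an integer, and $1-z_i$ is the number of cover tasks running on $c$ whose set contains $i$. Thus $|z_i|\le n$. The $z_i$ are not all zero, because there is no exact cover.

Let $i_0$ be the first index with $z_{i_0}\ne0$. Then
$$\frac{\theta^p}2\le\theta^{i_0}(1-2n\theta)\le\mu_c\Big|\sum_iz_i\theta^i\Big|\le2\mu_cn\theta\le\frac\xi2.$$
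Whether or not $z=0$, it follows that $\Phi\ge\theta^p/2=n\zeta$. This is enough for all 1-fillers together. The waiting 1-filler must therefore be blocked by resource 1.

*b) No main task is running at time $2J$.* Let a task $v$ of class $j\ge1$ start at $\tau\in(0,2J]$, and let $u$ be as in Proposition 5. By a) and (3),
$$\rho_l(v)<\rho_l(u)+\xi\qquad(l=1,2).$$
By (2), the class of $u$ is not less than $j$. It is not $j$ either: of two distinct tasks in that class, each exceeds the other by at least $\xi$ in one of these coordinates. Hence $u$ has a higher class.

All durations are less than $2$. Downward induction on $j$ now shows that a class-$j$ task starting in $[0,2J]$ finishes before $2(J-j+1)\le2J$.

*c) After time $2J$, the classes start in order.* We claim that if a main task starts at $\tau>2J$, then all main tasks of lower classes in $V\setminus Z$ have started before $\tau$.

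Take an earliest counterexample $v$, of class $j$ and on pool $c$. Let $w\notin Z$ have class $j'$, with $1\le j'<j$ and $s(w)\ge\tau$. Let $u$ and $F$ be as in Proposition 5.

If $u$ is a main task, then by b) it started after $2J$, while $w$ was waiting. The choice of $v$ implies that the class of $u$ is at most $j'$. So in all cases both $u$ and $w$ have class less than $j$. By (2) and (3),
$$\rho(w)\le\rho(v)-\rho(u)\le F.$$
Moreover, $w$ is compatible with $c$, since $k_{j'}\le k_j\le c$. Thus $w$ was waiting and fitted just before $\tau$, a contradiction.

*d) Counting.* By b) and the counting fact, at most $2Jq_j$ tasks of class $j$ start by time $2J$. Let $\ell_j$ be the length of the interval spanned by the other start times of that class, or $0$ if there are none. Then
$$Tn_j-|Z|\le2Jq_j+q_j(\ell_j+1).$$
By c), these intervals are disjoint. The makespan is at least $\sum_j\ell_j$, which gives the bound. ∎

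**Proposition 7 (Short schedules).** For every family $\mathcal A$,
$$(1-2\eta)T\le\mathrm{OPT}\le(1+41\eta)T.$$
If $\mathcal A$ has an exact cover, then some non-delay schedule has makespan at most $(1+41\eta)T$.

*Proof.* *a) Lower bound.* By (T2), we have $\sum_vt(v)\rho_2(v)\ge(1-\eta)TM_1$. The total capacity of resource 2 is at most $(1+\eta)M_1$. Dividing gives $\mathrm{OPT}\ge(1-2\eta)T$.

*b) Upper bound.* Split class $j$ into $n_j$ lanes of $T$ tasks on pool $k_j$. Run each lane without pauses from time $0$, in decreasing order of demand for resource 2. By (1), this is feasible. Every lane ends between $T$ and $T+1$.

The cover tasks have total demand at most $\xi/2$. Hence the class-0 tasks of pool $c$ have volume at most
$$2\cdot\frac{3\eta T\mu_c}{\xi}\cdot3\xi+\xi\le19\eta T\mu_c.$$
From time $T+1$ on, start these tasks whenever they fit. While one waits, some resource of its pool has usage at least $\mu_c/2$. All of them therefore finish by
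$$T+1+38\eta T+2\le(1+41\eta)T.$$
The estimate also holds if some of them were started before $T+1$.

*c) A non-delay schedule.* Suppose that an exact cover exists, and keep the main lanes from b). We add tasks so that resource 2 is exactly full on every pool throughout $[0,T+1]$.

For each set of the exact cover, run its cover tasks on pool $c$ consecutively throughout this interval. Together they use exactly $\mu_cb(U)$. The amount of resource 2 that remains is $\mu_c$ minus the usage of the main lanes. This amount is a multiple of $\xi$, is non-decreasing in time, and is at most $\eta\mu_c$ before time $T$.

Fill it with lanes of 2-fillers, opening new lanes whenever it increases. By the counting fact, this takes at most $(\eta T+2)\mu_c/\xi\le3\eta T\mu_c/\xi$ fillers, so the supply suffices.

Every task has positive demand for resource 2. Hence no waiting task fits at any time in $[0,T+1]$. Continuing as in b) gives the required non-delay schedule. ∎

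### D. Exact Gaps and Hardness

**Theorem 1.** Fix a platform.

1. If $r=1$, all three gap ratios equal $1$. If $r\ge2$, then
$$R_{\mathrm{No}}=r\,h(\mu),\qquad R_{\mathrm{Const}}=r,\qquad R_{\mathrm{Decr}}=1.$$
2. Let $r\ge2$, $S\in\{\mathrm{No},\mathrm{Const}\}$ and $0<\varepsilon<1/2$. On $\varepsilon$-light instances with all durations in $[1,1+\varepsilon]$, it is NP-hard to distinguish
$$\mathrm{OPT}_S\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{from}\qquad\mathrm{OPT}_S\ge(R_S-\varepsilon)\,\mathrm{OPT}.$$
3. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds scores of makespan at most $(R_S-\varepsilon)\,\mathrm{OPT}$ on all instances of the first kind in statement 2.

*Proof.* Propositions 2 and 4 give the upper bounds in statement 1, and every gap ratio is at least $1$. It remains to treat NoSkip and ConstSkip for $r\ge2$. Let $R$ denote the claimed ratio of the rule under consideration. Choose $\eta$ so small that
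$$\frac{1+41\eta}{1-2\eta}\le1+\varepsilon,\qquad(R-\varepsilon)(1+41\eta)<(1-2\eta)R.\tag{4}$$

*a) A light template.* Let $N>6$ be an integer, $J=mr$, and $\kappa=(1-\eta)/(1+3r/N)$. For $j=(k-1)r+l$, with $1\le k\le m$ and $1\le l\le r$, set
$$k_j=k,\qquad d_j=\kappa N^{j-J-1}\Big(\mathbf e_l+\frac3N\mathbf 1\Big),\qquad n_j=\mu_kN^{J+1-j}.\tag{5}$$
Condition (T1) holds because $3>2(1+3/N)$. The vector in (T2) equals $(1-\eta)\mu_c\mathbf 1$. Furthermore, $N\le q_j\le M_kN^{J+1-j}/\kappa$, so
$$\Lambda\ge\kappa\,r\,h(\mu).$$

By (1), all demands in the resulting instance are at most $1/N$. By Proposition 7, the instance is $\varepsilon$-light when $N$ and $T$ are large. Its durations then also lie in $[1,1+\varepsilon]$.

*b) NoSkip.* Use this instance. If there is no exact cover, Proposition 6 with $Z=\emptyset$ gives
$$\mathrm{OPT}_{\mathrm{No}}\ge\kappa RT-J(2J+1).$$

*c) ConstSkip.* Carry out the construction on pool 1 alone, so that $J=r$ and $\Lambda\ge\kappa r$. Make all tasks incompatible with the other pools. Suppose that there is no exact cover, and consider any output, with its set $Z$ from Proposition 1(2).

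If $|Z|>\Lambda T$, the tasks of $Z$ alone take time more than $\Lambda T$. Otherwise Proposition 6 applies. In both cases,
$$\mathrm{OPT}_{\mathrm{Const}}\ge(1-r/N)\Lambda T-J(2J+1).$$

*d) The reduction.* Take $N$ and then $T$ sufficiently large. For either rule, b), c), and Propositions 1 and 7 give
$$\mathrm{OPT}_S\le(1+41\eta)T\quad\text{if there is an exact cover},$$
$$\mathrm{OPT}_S\ge(1-2\eta)RT\quad\text{otherwise}.$$
By (4) and the bounds on $\mathrm{OPT}$, these are the two cases of statement 2, with $R$ in place of $R_S$. Taking any family without an exact cover and letting $\varepsilon\to0$ proves $R_S\ge R$. This establishes statement 1.

The parameters $\eta,N,T,\xi$ do not depend on $\mathcal A$. Thus $n=O(|\mathcal A|+1)$, and every number has $O(n+p\log n)$ bits. The reduction is polynomial, which proves statement 2.

Finally, an algorithm as in statement 3 would produce a makespan below $(1-2\eta)RT$ whenever an exact cover exists, by (4). No scores do so otherwise. Simulating its scores would therefore decide Exact Cover. ∎

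**Sensitivity to durations.** The lower bounds use only that durations lie in $[1,1+1/T)$ and have distinct subset sums. They therefore hold almost surely for independent uniform durations in this interval.

If all durations equal $1$, however, NoSkip has no gap. Indeed, rounding all start times down preserves feasibility, and an optimal schedule with integer start times of least total sum is non-delay. An arbitrarily small relative spread in the durations thus raises the worst-case ratio from $1$ to $r\,h(\mu)$.

## V. Tasks of Arbitrary Size

We now drop lightness and consider one pool. The template (5) has size exponential in $r$, so we also give a construction of linear size.

**Theorem 2.** Consider independent tasks on one pool with $r$ resources.

1. Every non-delay schedule has makespan at most $(r+1)\,\mathrm{OPT}$ (Garey and Graham [3]).
2. For $r\ge2$, the supremum of $\mathrm{OPT}_{\mathrm{No}}/\mathrm{OPT}$ is at least $r+3/5$.
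3. Over instances with at most $n$ tasks, the supremum is $\Theta(\min\{n,r\})$, with absolute constants. The lower bound holds with durations in $\{3,\dots,7\}$.

*Proof.* (1) *Upper bound.* The theorem in [3] compares two lists. Since the distinction between the best list and the optimum matters here, we include a proof based on their two-time inequality.

Normalize the capacities and $\mathrm{OPT}$ to $1$. Let $\omega$ be the makespan, and let $\phi_l(\tau)$ be the usage of resource $l$, so that $\int\phi_l\le1$. If $\tau+1\le\tau'<\omega$, a task running at $\tau'$ was waiting at $\tau$. Hence $\phi_l(\tau)+\phi_l(\tau')>1$ for some $l$.

For $x\in(0,1/2)$, put
$$\psi_l=\tfrac12\big(\mathbb 1[\phi_l>x]+\mathbb 1[\phi_l>1-x]\big).$$
Its average over $x$ is $\phi_l$, so for each $l$ we can fix $x$ with $\int\psi_l\le1$. Any two times in $[0,\omega)$ at distance at least $1$ satisfy $\psi_l(\tau)+\psi_l(\tau')\ge1$ for some $l$.

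Let $\psi=\sum_l\psi_l$ and $Y=\{\tau\in[0,\omega):\psi(\tau)<1\}$. Then
$$\omega\le r+\int_Y(1-\psi).$$
Two points of $Y$ at distance at least $1$ must both have $\psi_l=1/2$, for the same $l$.

If $Y$ contains two points at distance at least $2$, every point of $Y$ is at distance at least $1$ from one of them. Then a single $l$ has $\psi_l=1/2$ on all of $Y$, and the last integral is at most $\int\psi_l\le1$. Otherwise $Y$ lies in an interval of length $2$. Each pair $\tau,\tau+1$ contributes at most $1$ to the integrand, so the integral is again at most $1$.

(2) *Two heavy classes.* Take (5) with $m=\mu_1=1$, $\eta<1/8$, and $N$ divisible by $10$. Replace $n_r=N$ by $N/10$, and append
$$d_{r+1}=\tfrac15\mathbf e_r+\tfrac3N\mathbf 1,\quad n_{r+1}=2,\qquad d_{r+2}=\tfrac12\mathbf e_r+\tfrac7N\mathbf 1,\quad n_{r+2}=1.$$
Condition (T1) still holds. As $N\to\infty$, the vector in (T2) tends to $1-\eta$ in coordinates $l<r$ and to $1-\eta/10$ in coordinate $r$. For large $N$ we therefore have a $2\eta$-template, with $q_{r+1}=4$ and $q_{r+2}=1$. Its value is at least
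$$\kappa\Big(r-1+\frac1{10}\Big)+\frac24+1.$$
Apply Propositions 6 and 7 to a family without an exact cover. Letting $T\to\infty$, then $N\to\infty$, and then $\eta\to0$ gives $r+3/5$.

(3) *Linear size.* A non-delay schedule always has a running task, so its makespan is at most $n\,\mathrm{OPT}$. Together with (1), this gives the upper bound.

For the lower bound, we specify the tasks and the pairs that conflict.

- There are main tasks $v_1,\dots,v_N$ and $w_1,\dots,w_N$, each of duration $3$. Every $v_i$ conflicts with every $w_j$. Within either sequence, tasks $i$ and $j$ conflict exactly when $|i-j|$ is odd and at least $3$.
- Each main task has a *guard*, which conflicts only with that task. The guard of $v_i$ has duration $3+\min\{i,3\}$, and the guard of $w_i$ has duration $4+\min\{i,3\}$.
- One task $z$ of duration $4$ conflicts with all the $v_i$.

Introduce one unit-capacity resource per main task. That task demands all of it, and every task conflicting with it demands $1/(4N+1)$. A set can run together exactly when it contains no conflict. The instance has $4N+1$ tasks and $2N$ resources.

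The guards and $z$ can run together. The main tasks split into four conflict-free sets, by sequence and parity. Hence $\mathrm{OPT}\le7+4\cdot3=19$.

Now take any non-delay schedule. All its start times are integers. For every main task, exactly one of the task and its guard starts at time $0$. There are two cases.

- *No $v_i$ starts at $0$.* Then $z$ runs during $[0,4)$, and any $w_i$ started at $0$ ends at $3$. At time $4$, the only unstarted main task whose guard has finished is $v_1$, so it starts. At time $5$, it blocks all the $w_i$, and $v_2$ must start.
- *Some $v_i$ starts at $0$.* Then neither $z$ nor any $w_i$ starts at $0$. At time $3$, the guards block all unstarted main tasks, so $z$ starts and blocks the $v_i$ until time $7$. Thus $w_1$ must start at $5$, and $w_2$ at $6$.

In either case, one sequence $y_1,\dots,y_N$ has $s(y_1)=\tau_0+1$ and $s(y_2)=\tau_0+2$, where $\tau_0\in\{3,4\}$. Its other tasks are held back by their guards until time $\tau_0+3$.

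We claim that $s(y_i)=\tau_0+i$ for all $i$. For $i\ge3$, by induction, the main tasks still running when time $\tau_0+i$ is reached are $y_{i-2}$ and $y_{i-1}$. They block the other sequence. They also block every $y_j$ with $j>i$, since one of $j-i+2$ and $j-i+1$ is odd and at least $3$. Nothing blocks $y_i$, so it starts.

The makespan is therefore at least $N+6$. Taking $N=\lfloor\min\{(n-1)/4,\,r/2\}\rfloor$ gives a ratio of at least $\min\{n,r\}/76$. If $N=0$, this bound is trivial. ∎

## VI. Conclusion

The generation-induced gap needs neither dependencies nor heavy tasks. With two resources and slightly unequal durations, choosing the list gives no worst-case advantage on light instances, and a good list is NP-hard to find even when it exists. A constant skip score removes the factor $h(\mu)$ caused by the pools. A decreasing skip score also removes the factor $r$ caused by the resources, and allows nearly optimal scores to be computed efficiently.

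The ConstSkip results concern greedy decoding. The hardness proof uses numbers of polynomial bit length and does not establish strong NP-hardness. The lower bounds carry over to the full model of [1], but we have not determined the ratios for general compatibility coefficients or non-proportional capacities. For tasks of arbitrary size on one pool, the additive constant between $3/5$ and $1$ remains open.
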